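# Wheels and the Cost of Basis Exchanges in Network Flow with Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A pivoting method for a network on $n+1$ nodes with $k$ side constraints can store its basis as a spanning tree and $k$ further columns. When the entering arc cannot take the place of the leaving arc in the tree, one of these columns must be exchanged into the tree. We ask how close to the fewest possible exchanges a rule can come without knowing the future pivots. We allow parallel arcs, loops, arbitrary side constraints and arbitrary pivot sequences, and we do not limit the time spent on choosing the exchanges. We show that (i) over a fixed graph, the best deterministic competitive ratio is $\Theta(k^w)$, where $w$ is the number of spokes of the largest wheel minor (with $w=1$ for trees and $w=2$ for the other graphs without a $K_4$ minor), (ii) over all networks, it is $\Theta(n^k)$ for fixed $k$, and (iii) over all networks, the best randomized ratio against an oblivious adversary is $\Theta(\log\binom{n+k}{k})$, uniformly in $n$ and $k$. With one more side constraint, the lower bounds hold for single runs of the painted index algorithm, if the rule sees only the columns that have been basic. The proof of (iii) also gives an optimal $O(d)$ ratio for metrical task systems on the $d$-dimensional cube.

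KEYWORDS: Network flow with side constraints, basis factorization, Tucker tableau, competitive analysis, wheel minor.

## 1. Introduction

Consider a two tier homogeneous system

$$\begin{bmatrix} F\\ F_0\end{bmatrix}x=0, \tag{1}$$

where $F$ has $k\ge1$ rows, $F_0$ has $n\ge1$ rows, and all $n+k$ rows are linearly independent. The rows of $F$ are the *side constraints*. We call (1) a *network system* if $F_0$ is the node-arc incidence matrix of a connected network on $n+1$ nodes, with the row of one node removed. Parallel arcs are allowed. So are loops, i.e. zero columns of $F_0$, such as those of the slack variables of the side constraints. A network system is *over* a connected simple graph $G$ on the same nodes if each of its arcs is a loop or joins two nodes adjacent in $G$.

Every basis $B$ of (1) splits into a basis $B''$ of $F_0$ and a set $B'$ of $k$ further indexes. For a network system, $B''$ is a spanning tree. Tseng ([14], §8) implements the pivots of his relaxation method on such a splitting, using a factorization of Rockafellar ([13], Ch. 10F). Ordinarily the entering index takes over the place of the leaving index, in $B'$ or in $B''$. If $B''$ then ceases to be a tree, an element of $B'$ that reconnects it must be found and exchanged into it. Tseng identifies this as the most expensive case, and takes the first arc that fits. There are often several such arcs, and the choice affects how many exchanges are needed later. How well can this choice be made?

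We measure a rule by its competitive ratio against the fewest exchanges possible for the same pivots (see §2). For deterministic rules the answer depends on one parameter of $G$. Count a node with a loop and a doubled edge as cycles of $G$, of lengths one and two. The *wheel number* $w(G)$ is the largest number of nodes of a cycle that have a neighbour in one connected node set disjoint from the cycle. Thus $1\le w(G)\le n$. It equals 1 for trees and 2 for the other graphs without a $K_4$ minor. For all remaining graphs it is the largest number of spokes of a wheel minor. We will write

$$N=n+k,\qquad \mu=\min\{n,k\},\qquad M=\binom{n+k}{k}.$$

The optimal ratios, for arbitrary pivot sequences and with no limit on computation, are as follows.

| Class of systems | Deterministic | Randomized |
|---|---|---|
| Networks over a fixed $G$, as $k\to\infty$ | $\Theta(k^{w(G)})$ | $\Theta(\log k)$ |
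| All networks | $\Theta(n^k)$ for fixed $k$ | $\Theta(\log M)$ |
| All systems (1) | exactly $M-1$ | $\Theta(\log M)$ |

Moreover, a family of graphs admits a deterministic ratio polynomial in $n+k$ if and only if it excludes some wheel as a minor.

Basis factorization is classical [10], but we know of no competitive analysis of its exchanges. The closest problems are matroid caching, for which Buchbinder, Chen and Naor [8] give the ratio $O(\log^2k)$ in rank $k$, and the multistage matroid maintenance of Gupta, Talwar and Wieder [11]. There the matroid is fixed, and no element passes its place on to another for free. Here the free substitution makes the matroid change over time, one element per step. Offline hardness for arbitrarily changing matroids was noted in [11].

Our problem is a metrical task system [5] with $M$ states. General theory therefore gives the deterministic ratio $M-1$ [12] and the randomized ratio $O(\log^2M)$ [7], and the latter cannot be improved for all metrics [6]. The path embeddings of Bartal and Mendel [3] can be used to obtain a ratio of the order of the diameter times the logarithm of the degree. This is $O(\mu\log N)$ here and $O(d\log d)$ on the $d$-cube. We reduce these bounds to $O(\log M)$ and $O(d)$. To our knowledge the latter is also new.

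We borrow several ideas. Bounding the length of a phase by the dimension of a space of polynomials is due to Bansal, Eliáš, Koumoutsos and Nederlof [1]. Grande and Sanyal [9] study the equations satisfied by matroid bases, and show in particular that quadratic equations suffice for series-parallel graphs. Our randomized rule combines policies as in Blum and Burch [4], recursively as in [2], over overlapping regions as in [3]. Once our pivot sequences have been constructed, the lower bounds follow from the usual arguments of [5] and [12].

In §2 we define the problem. In §3 we relate wheels to polynomial equations for spanning trees and derive the deterministic upper bounds, and in §4 we prove the lower bounds. In §5 we give the randomized rule. In §6 we realize our pivot sequences by the painted index algorithm and treat the offline problem, and in §7 we conclude.

## 2. Exchanges and the Competitive Ratio

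We store the basic indexes in $N$ *slots*. A *pivot* replaces the index in one slot by a nonbasic index, so that a basis is again obtained. A *state* is a set $S$ of $n$ slots, meant to hold $B''$. It is *feasible* for a basis if the columns of $F_0$ in these slots are independent. For a network system this means that they form a spanning tree.

An *exchange* swaps a slot of $S$ with a slot outside $S$. The number of exchanges needed to pass from $S$ to $S'$ is

$$d(S,S')=|S\setminus S'|.$$

This is the distance in a connected graph on the $M$ states (the Johnson graph), whose diameter is $\mu$.

Consider a pivot sequence with bases $B_0,\dots,B_T$. Let $K_t$ be the set of states feasible for $B_t$, which is nonempty, and let $S_0\in K_0$ be given. A *schedule* is a sequence $S_t\in K_t$, $t=1,\dots,T$. Its cost is $\sum_t d(S_{t-1},S_t)$, and OPT denotes the least cost of a schedule. The two ordinary kinds of pivot in [14] keep the state and cost 0, and the expensive kind costs 1. We also allow exchanges that are not forced.

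A *rule* chooses $S_t$ from $S_0$ and the columns in the slots of $B_0,\dots,B_t$. It is *$\rho$-competitive* on a class of systems with given $n$ and $k$ if its expected cost is at most $\rho\,\mathrm{OPT}+\beta$ on every pivot sequence, where $\beta$ depends only on the class. The sequence is fixed independently of the rule's random choices. This is appropriate here, since the splitting has no effect on the tableau from which pivots are chosen. The *deterministic* (*randomized*) *ratio* of the class is the infimum of $\rho$ over deterministic (randomized) rules.

## 3. Wheels and Deterministic Rules

We identify a state with its incidence vector $z\in\{0,1\}^N$. The link with wheels is the following:

**Proposition 1** Consider a basis of a network system over $G$, and a state $Y$ that is infeasible for it. There is a polynomial in $z$ of degree at most $w(G)$ that vanishes at every feasible state and not at $Y$.

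**Proof:** We work in the connected network formed by the basic arcs. Since $Y$ has $n$ arcs and is not a spanning tree, it contains a cycle $C$, with $c$ nodes and $c$ arcs, say. Let $U_1,\dots,U_s$ be the node sets of the components left after deleting the nodes of $C$. Let $A_i$ be the set of arcs with an end in $U_i$. The sets $A_i$ are disjoint from each other and from $C$, so

$$\sum_i|Y\cap A_i|\le n-c=\sum_i|U_i|-1.$$

Hence some component $U$, with arc set $A$, satisfies $|Y\cap A|<|U|$. Let $a$ be the number of nodes of $C$ with a neighbour in $U$. Then $1\le a\le w(G)$.

Let $S$ be a spanning tree. Its arcs outside $A$ form a forest on $n+1-|U|$ nodes, and its arcs in $A$ form a forest on $|U|+a$ nodes. Therefore

$$|U|\le|S\cap A|\le|U|+a-1.$$

It follows that

$$P(z)=\prod_{j=0}^{a-1}\Big(\sum_{i\in A}z_i-|U|-j\Big)$$

vanishes at $S$, while each of its factors is negative at $Y$. Q.E.D.

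**Proposition 2**

(a) The deterministic ratio of the network systems over $G$ is at most $\mu\binom{N}{w(G)}$.

(b) The deterministic ratio of all systems (1) is at most $M-1$.

**Proof:** (a) Write $w=w(G)$. Divide the steps greedily into *phases*, each a maximal interval over which the sets $K_t$ have a common state. The rule always holds a state that has been feasible throughout the current phase. It moves only at the first step of a phase or when its state becomes infeasible.

Let $Y_1,\dots,Y_L$ be the states held during one phase. For $i<L$, let $P_i$ be the polynomial of Proposition 1 for the step at which $Y_i$ becomes infeasible, and let $P_L=1$. Then $P_i(Y_i)\ne0$, and $P_i(Y_j)=0$ for $j>i$. So $P_1,\dots,P_L$ are linearly independent as functions on the states.

For a set $I$ of slots write $z_I=\prod_{i\in I}z_i$. On the states we have $z_i^2=z_i$ and, for $|I|\le w$,

$$\sum_{J\supseteq I,\ |J|=w}z_J=\binom{n-|I|}{w-|I|}z_I .$$

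The coefficient is nonzero because $w\le n$. Thus the functions $z_J$ with $|J|=w$ span all polynomials of degree at most $w$, and $L\le\binom Nw$. A phase therefore costs at most $\mu\binom Nw$.

Finally, if consecutive phases begin at steps $t$ and $t'$, then $K_t\cap\dots\cap K_{t'}=\emptyset$. Every schedule must then move at one of the steps $t+1,\dots,t'$, so there are at most $\mathrm{OPT}+1$ phases.

(b) This is the reduction of Manasse, McGeoch and Sleator [12]. They give a deterministic $(M-1)$-competitive algorithm for moving $M-1$ servers, at distinct points of any $M$-point metric space, so as to cover requested points. Take the uncovered point as the state, and at step $t$ keep requesting it until it lies in $K_t$. Any schedule serves all these requests at its own cost. Each request costs the algorithm at least 1, so competitiveness implies both that each step ends and that the ratio is at most $M-1$. Q.E.D.

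## 4. Selective Bases and Lower Bounds

Let $B_0$ be a basis, arranged in slots, and let $\mathcal A$ be its set of feasible states. A *probe* of $S\in\mathcal A$ is a pivot sequence that starts and ends at this arrangement, makes $S$ infeasible at some step, and keeps every other member of $\mathcal A$ feasible throughout. We call $B_0$ *selective* if $|\mathcal A|\ge2$ and every $S\in\mathcal A$ has a probe. It has *type* $(q,\nu)$ if $(\mathcal A,d)$ is isometric to $\{1,\dots,q\}^\nu$ with the Hamming distance.

**Proposition 3** If a system has a selective basis, then every deterministic rule has ratio at least $|\mathcal A|-1$ on it. If the basis has type $(q,\nu)$, then every randomized rule has ratio at least $(\nu\ln q)/96$. Both bounds hold even for rules that know the whole system.

**Proof:** Start at $B_0$. At the end of each probe the rule holds a state in $\mathcal A$.

Against a deterministic rule, always probe the state that it holds. Let these states be $Y_1,Y_2,\dots$. Each probe costs the rule at least 1. Maintain $|\mathcal A|-1$ schedules, which during the $i$th probe hold the different states of $\mathcal A\setminus\{Y_i\}$. If $Y_{i+1}\ne Y_i$, the schedule at $Y_{i+1}$ moves to $Y_i$ when the next probe begins. Apart from their initial moves, these schedules together pay $\sum_i d(Y_i,Y_{i+1})$, which is at most the cost of the rule. Hence

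$$\mathrm{OPT}\le\mu+\frac{\text{cost of the rule}}{|\mathcal A|-1},$$

and the first bound follows by taking many probes.

For the second bound, let $\mathcal C\subseteq\mathcal A$ be a maximal set with pairwise distances at least $\nu/4$, and put $Z=|\mathcal C|$. A Hamming ball of radius $\nu/4$ has at most $2^{0.82\nu}(q-1)^{\nu/4}$ points. Since $2^{0.82}(q-1)^{1/4}\le q^{5/6}$ for integers $q\ge2$, we have $Z\ge q^{\nu/6}$. In particular $Z\ge2$.

A *round* is generated as follows. Draw $c\in\mathcal C$ uniformly, concatenate the probes of all members of $\mathcal A$ outside $\mathcal C\setminus\{c\}$, and repeat this sequence $\nu$ times. A rule that pays less than $\nu$ in the round stays still during one repetition, so it visits $\mathcal C\setminus\{c\}$. Before the draw, fix a member of $\mathcal C$ nearest to the rule's state. All other members are at distance at least $\nu/8$ from that state, and the nearest one is drawn with probability $1/Z$. Thus $R$ independent rounds cost the rule at least $R\nu/(8Z)$ in expectation.

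Cut the rounds into stages, each ending as soon as every member of $\mathcal C$ has been drawn in it. A schedule can hold the member drawn last until the final round of the stage, and any other member during that round. It pays at most $2\nu$ per stage. A stage has expected length $Z\sum_{j\le Z}1/j\ge Z\ln Z$. By the elementary renewal theorem, the expectation of OPT is at most $(1+o(1))\,2\nu R/(Z\ln Z)$ as $R\to\infty$. So the ratio is at least $(\ln Z)/16\ge(\nu\ln q)/96$. Q.E.D.

**Proposition 4**

(a) If $1\le\nu\le w(G)$, $q\ge2$ and $\nu(q-1)\le k$, then some network system over $G$ has a selective basis of type $(q,\nu)$.

(b) If $n\ge2k$, then some network system has a selective basis of type $(\lfloor n/k\rfloor,k)$.

(c) For all $n$ and $k$, some system (1) has a selective basis for which all $M$ states are feasible.

**Proof:** We first choose the side constraints. Given $F_0$ with columns $1,\dots,m$, set

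$$F_{ij}=\tau^{ij},\qquad i=1,\dots,k,\quad j=1,\dots,m. \tag{2}$$

We claim that, for large $\tau$, every set $B$ of $N$ columns on which $F_0$ has rank $n$ is a basis of (1). Its determinant is a sum over ordered $k$-tuples $(j_1,\dots,j_k)$ of distinct members of $B$. Each term is $\pm\tau^{\sum_i ij_i}$ times the minor of $F_0$ on the remaining columns. The $k$-sets with a nonzero minor are the bases of a matroid. By Gale's theorem, one of these bases dominates all others componentwise when they are sorted increasingly. This base, in increasing order, is the only nonzero term with the largest exponent, and the claim follows. For a network the minors are $0$ or $\pm1$, so $\tau=m^k+1$ suffices.

Thus a replacement of one column is a valid pivot whenever some state is feasible after it. In (a) and (b) we supply $N+1$ copies of every permitted arc and loop, so that a nonbasic copy is always available. We describe only the first half of each probe. The second half undoes the pivots in reverse order.

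(a) Take a cycle $C$, a connected node set $U$ disjoint from it, and nodes $v_1,\dots,v_\nu$ of $C$, in cyclic order, with neighbours $u_1,\dots,u_\nu$ in $U$. Delete $\nu$ arcs $r_1,\dots,r_\nu$ from $C$ to leave paths $Q_i\ni v_i$, where $r_i$ joins $Q_i$ to $Q_{i+1}$ (indexes modulo $\nu$). Extend these paths and a spanning tree of $U$ to a spanning forest with $\nu+1$ components, keeping them in different components.

The basis $B_0$ consists of the $n-\nu$ arcs of this forest, $q$ copies of the arc $v_iu_i$ for each $i$ (the $i$th *class* of slots), and $k-\nu(q-1)$ loops. Its feasible states consist of the forest and one slot from each class. So it has type $(q,\nu)$.

To probe the state that uses slot $s_i$ of class $i$ for each $i$, put a copy of $r_i$ in slot $s_i$, for $i=1,\dots,\nu$ in turn. Contract the forest, calling the component of $U$ node 0 and that of $Q_i$ node $i$. In any state of $\mathcal A$, the arc of class $i$ leads from $i$ to 0 or to $i+1$. By following these arcs every node reaches 0, unless all $\nu$ of them lead to the next node. That happens only for the probed state after the last pivot, and then node 0 is cut off.

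(b) Let $q=\lfloor n/k\rfloor\ge2$. The basis $B_0$ consists of $k$ disjoint cycles of length $q$, one *link* arc from each cycle to a further node 0, and one arc from 0 to each of the remaining $n-kq$ nodes. This makes $N$ arcs. A feasible state omits exactly one arc of each cycle, so $B_0$ has type $(q,k)$.

Consider the state that omits the arc $s_i=u_iv_i$ of cycle $i$ for each $i$. Let $x_iu_i$ be the other arc of that cycle at $u_i$. First replace each link by an arc from 0 to $u_i$, which does not change the feasible states. Then replace $x_iu_i$ by $x_iv_{i+1}$, for $i=1,\dots,k$ in turn (indexes modulo $k$).

Take any state of $\mathcal A$. If cycle $i$ has not yet been altered, all its nodes are joined to 0. If it has, each of its nodes is joined to 0 or to $v_{i+1}$, and $v_i$ is joined to 0 unless $s_i$ is omitted. So the state is feasible unless all $k$ cycles have been altered and all the $s_i$ are omitted. In that case the nodes $v_i$ are cut off from 0.

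(c) Let the columns of $F_0$ in $B_0$ be $N$ vectors of which any $n$ are independent. To probe $S$, choose $i\in S$ and put in slot $i$ a generic vector of the hyperplane spanned by $S\setminus\{i\}$. Then $S$ is infeasible. Any other state $S'$ containing $i$ stays feasible, because $S'\setminus\{i\}$ spans a different hyperplane. States not containing $i$ are unaffected. We include in $F_0$ one such vector for each $S$. Q.E.D.

We can now state our first main result:

**Proposition 5**

(a) With $w=w(G)$, the deterministic ratio $\rho$ of the network systems over $G$ satisfies

$$\big(1+\lfloor k/w\rfloor\big)^w-1\ \le\ \rho\ \le\ \min\{n,k\}\binom{n+k}{w}.$$

Hence $\rho=\Theta(k^w)$ for fixed $G$. For a family of graphs, $\rho$ is bounded by one polynomial in $n+k$ if and only if $w$ is bounded on the family.

(b) For $n\ge2k$, the deterministic ratio of all network systems lies between $\lfloor n/k\rfloor^k-1$ and $M-1$. Hence it is $\Theta(n^k)$ for fixed $k$.

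(c) The deterministic ratio of all systems (1) equals $M-1$.

**Proof:** The upper bounds are Proposition 2, and the lower bounds follow from Propositions 3 and 4. In (a) we take $\nu=w$ and $q=1+\lfloor k/w\rfloor$, the bound being trivial if $k<w$. If $w$ is unbounded on a family, then a member whose wheel number exceeds the degree of a given polynomial violates that polynomial bound for large $k$. Q.E.D.

## 5. A Randomized Rule

We work with an arbitrary *task system* on a finite connected graph with distance $d$ and at least two vertices. At step $t$ a nonnegative function $\ell_t$ on the vertices is revealed. A *policy* then chooses a vertex $X_t$, possibly at random, and pays $d(X_{t-1},X_t)+\ell_t(X_t)$. We let it choose $X_0$, which affects only the additive constant. We write $c(t)$ for its expected payment at step $t$, and $c(I)$ for the sum of these over an interval $I$.

We need a version of the combining theorem of [4] that holds on every interval.

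**Proposition 6** Let $0<\varepsilon\le1$ and $\Delta>0$. Suppose that $b$ policies, with expected payments $c_1,\dots,c_b$, stay within a common set of diameter at most $\Delta$. Then some policy stays within this set and satisfies, for every $i$ and every interval $I$,

$$c(I)\le(1+2\varepsilon)\,c_i(I)+12\Delta(1+\ln b)/\varepsilon^2 .$$

**Proof:** See Appendix A.

**Proposition 7** Let $H$ be the least integer such that $2^H$ exceeds the diameter of the graph. Let $V_h$ be the largest number of vertices at distance less than $2^h$ from one vertex. There is a policy with competitive ratio

$$O\Big(\sum_{h=1}^H(H-h+1)^4\,(1+\ln V_h)\Big), \tag{3}$$

where the implied constant is absolute.

**Proof:** Put

$$\varepsilon_h=\frac1{4(H-h+1)^2},\qquad \pi_h=\prod_{j=1}^h(1+2\varepsilon_j),\qquad \rho_h=96\sum_{j=1}^h\frac{1+\ln V_j}{\varepsilon_j^2}.$$

Note that $\pi_H\le e$. For each vertex $v$, let $P(v,0)$ be the policy that stays at $v$. For $h\ge1$, let $P(v,h)$ combine all the policies $P(v',h-1)$ with $d(v,v')<2^h$, using Proposition 6 with $\varepsilon=\varepsilon_h$ and $\Delta=2^{h+2}$. By induction, these policies stay at distance less than $2^{h+1}$ from $v$, so this value of $\Delta$ is valid.

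Fix any sequence of vertices $S_t$ for comparison. For an interval $I$, let $\ell(I)=\sum_{t\in I}\ell_t(S_t)$. Let the *length* of $I$ be the sum of $d(S_{t-1},S_t)$ over the $t$ with $t-1,t\in I$. We claim that, if $I$ has length less than $2^h$ and its first vertex is $v$, then $P(v,h)$ satisfies

$$c(I)\le\pi_h\big(\ell(I)+2^h\rho_h\big). \tag{4}$$

For $h=0$ the sequence stays at $v$ during $I$, and (4) is clear. For $h\ge1$, split off the longest initial part of $I$ with length less than $2^{h-1}$. The remainder, if there is one, also has length less than $2^{h-1}$. Each part begins at distance less than $2^h$ from $v$. Applying Proposition 6 and the induction hypothesis to each part gives

$$c(I)\le(1+2\varepsilon_h)\pi_{h-1}\big(\ell(I)+2^h\rho_{h-1}\big)+96\cdot2^h(1+\ln V_h)/\varepsilon_h^2,$$

which implies (4).

The policy $P(v,H)$ does not depend on $v$. Suppose that the comparison sequence moves a total distance $D$. Greedy splitting divides the steps into at most $1+D/2^H$ intervals of length less than $2^H$. By (4), the policy pays in expectation at most

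$$e\Big(\sum_t\ell_t(S_t)+\rho_HD+2^H\rho_H\Big).$$

Since $\rho_H$ has the order (3), the result follows. Q.E.D.

When $\ln V_h$ grows geometrically with $h$, the sum in (3) has the order of its last term. This gives our second main result:

**Proposition 8** The randomized ratio of all systems (1) and that of all network systems are both $\Theta(\log M)$, with absolute constants. For the network systems over a fixed graph, the randomized ratio is $\Theta(\log k)$ as $k\to\infty$.

**Proof:** Apply Proposition 7 to the graph of states, with $\ell_t(S)=2d(S,K_t)$. Let the rule hold a member of $K_t$ nearest to $X_t$. By the triangle inequality, it pays at most $\mu$ more than the policy. Every schedule has $\ell_t(S_t)=0$, so the ratio of the rule is at most (3).

For an integer $1\le R\le\mu$, the number of states within distance $R$ of a given one is

$$\sum_{j\le R}\binom nj\binom kj\le\Big(\sum_{j\le R}\binom Nj\Big)^2\le(eN/R)^{2R}.$$

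Write $h=H-i$, so that $\mu2^{-i}<2^h\le2\mu2^{-i}$. We use the last bound with $R=2^h$ if $i\ge1$, and $M\le(eN/\mu)^\mu$ if $i=0$. In both cases

$$1+\ln V_h\le6\mu\,2^{-i}\big(\ln(eN/\mu)+i\big).$$

Thus (3) is $O(\mu\ln(eN/\mu))$. This is $O(\log M)$, because $M\ge(N/\mu)^\mu$ and $N/\mu\ge2$.

For the lower bound, put $q=\max\{2,\lfloor\max\{n,k\}/\mu\rfloor\}$. Some network system has a selective basis of type $(q,\mu)$. If $n\ge2k$, this is Proposition 4(b). If $n<2k$, then $\mu(q-1)\le k$, and Proposition 4(a) applies to the complete graph, whose wheel number is $n$. Proposition 3 gives a ratio of at least $(\mu\ln q)/96$, while

$$\ln M\le\mu\ln\big(e(q+2)\big)\le4\mu\ln q.$$

For a fixed graph we have $\log M=O(\log k)$, and Proposition 4(a) with $\nu=1$ and $q=k+1$ gives the matching lower bound. Q.E.D.

A ball of radius $R\le d$ in the $d$-cube has at most $(ed/R)^R$ vertices. The same calculation therefore gives the ratio $O(d)$ for arbitrary task systems on the cube. This is optimal, since task systems on any metric space with $2^d$ points have randomized ratio $\Omega(d)$ [6].

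## 6. The Painted Index Algorithm and the Offline Problem

So far the pivots have been arbitrary. In [14] they are produced by the painted index algorithm with Bland's priority rule. We need only the case where all indexes are black and the lever index is basic, and we recall this case.

Write the Tucker tableau as $x_h=\sum_r\alpha_{hr}x_r$, with $h$ basic and $r$ nonbasic, and let 0 be the lever index. The entering index $r$ is the one of highest priority with $\alpha_{0r}>0$. The leaving index $h$ is the one of highest priority with $\alpha_{hr}<0$. The algorithm stops if either does not exist.

**Proposition 9** Consider a sequence of $T$ pivots on a system (1), with an initial state. There is a system with $k+1$ side constraints, whose lower tier consists of a zero column and copies of columns of $F_0$ up to sign, with the following properties.

(a) One run of the painted index algorithm with Bland's rule makes exactly $NT$ pivots on it, and has the same OPT as the given sequence.

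(b) The columns that are basic during the first $Nt$ pivots of this run depend only on the given system, its initial basis and its first $t$ pivots.

(c) For integer data, the new system can be constructed in polynomial time.

**Proof:** See Appendix B.

Negating a column reverses an arc, so a network system over $G$ remains one. By (b) and the construction in Appendix B, a rule for these runs can be simulated on the given sequence at no greater cost. Hence all the lower bounds above hold for single runs of the painted index algorithm with $k+1$ side constraints.

Here it matters that the rule sees only columns that have been basic. A rule that reads the whole system and the priorities can compute all the pivots in advance. It then meets a different obstacle:

**Proposition 10** Fix $0<\gamma<1$. Unless P = NP, there is no polynomial time algorithm that, given an integer network system, an initial state and the $T$ pivots of a run of the painted index algorithm, always finds a schedule of cost at most $T^{1-\gamma}\,\mathrm{OPT}$.

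**Proof:** Take a 3-SAT formula with $\nu$ variables and $s$ clauses, each on three distinct variables. Let $n=k=\nu$. Use a network over the complete graph on nodes $0,\dots,\nu$, with $N+1$ copies of each arc and the side constraints (2). Let $B_0$ consist of two arcs from 0 to each other node. Its feasible states correspond to the truth assignments.

For a clause on variables $a,b,c$, take the three slots of the values that falsify it. Put the arcs $ab$, $bc$ and $ca$ in these slots in turn, and then undo the three pivots. As in Proposition 4(a), an assignment stays feasible throughout if and only if it satisfies the clause. A *pass* does this for every clause. Make $R$ passes and apply Proposition 9, obtaining a run of $T=12\nu sR$ pivots.

If the formula is satisfiable, then $\mathrm{OPT}\le\nu$. Otherwise every pass forces an exchange, and $\mathrm{OPT}\ge R$. With $R=(12\nu^2s)^{\lceil1/\gamma\rceil}+1$ we have $T^{1-\gamma}\nu<R$, and the construction has polynomial size. So the algorithm would decide satisfiability. Q.E.D.

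## 7. Conclusion and Extensions

For deterministic rules, the difficulty of keeping the number of exchanges small is governed by the largest wheel minor of the network. With randomization, the ratio over all networks falls to the logarithm of the number of splittings, and no further.

The large deterministic ratios arise because the entering arc may take over the place of the leaving arc for free. If every index that joins $B''$ is charged, the following marking rule, in the manner of paging, is $(k+1)$-competitive for every system. Initially mark $B''$, and unmark an index when it leaves the basis. When $B''$ loses an index, replace it by a marked candidate, first marking all of the at most $k+1$ candidates if none is marked. Each such marking includes an index for which the optimal schedule has paid, and no payment is counted twice.

Our rules count only exchanges, and may take exponential time to choose them. Proposition 10 shows that this cannot be avoided in general if the count is to be near optimal, unless P = NP in the deterministic case. Our lower bounds concern the painted index algorithm, and we have not embedded them in a complete execution of the relaxation method. It also remains open whether the factor $\min\{n,k\}$ in Proposition 5(a) is needed, and how the randomized ratio grows with $n$ when the wheel number is bounded.

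## Appendix A

This appendix proves Proposition 6. Put

$$\eta=\varepsilon/\Delta,\qquad \Gamma=2\Delta(1+\ln b)/\varepsilon,\qquad \Lambda=\Gamma/\varepsilon .$$

We run all $b$ policies and follow the one named by a random pointer. The pointer is driven by the numbers $c_i(t)$, which are determined by $\ell_1,\dots,\ell_t$, and is independent of the random choices of the policies. So the expected payment at step $t$ is at most the average of $c_i(t)$ under the law of the pointer, plus $\Delta$ times the probability that the pointer changes.

Divide the steps into epochs. Let $L_i(t)$ be the sum of $c_i$ over the current epoch up to and including step $t$. The epoch *closes* at the first step with $\min_iL_i(t)\ge\Lambda$. The pointer moves as follows.

1. Just before each epoch it is redrawn uniformly.
2. At a step that does not close the epoch, it is given the law $p_i(t)=e^{-\eta L_i(t)}/W(t)$, where $W(t)=\sum_ie^{-\eta L_i(t)}$. We do this so that it changes with probability equal to the total variation distance between its old and new laws.
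3. At the closing step, it names a policy with the least $c_i(t)$.

We take $L_i=0$ and $W=b$ just before an epoch. For a nonclosing step, put $\lambda=\ln(W(t-1)/W(t))\ge0$. Jensen's inequality gives

$$\lambda=\ln\sum_ip_i(t)e^{\eta c_i(t)}\ge\eta\sum_ip_i(t)c_i(t).$$

Both $p_i(t-1)$ and $p_i(t)$ are at least $e^{-\eta L_i(t)}/W(t-1)$. So the pointer changes with probability at most $1-W(t)/W(t-1)\le\lambda$, and the step costs at most $(1+\varepsilon)\lambda/\eta$.

Let $L_i'$ be the sum of $c_i$ over the nonclosing steps of an epoch. We sum the last bound over these steps, and add $2\Delta$ for the redraw and the closing change of pointer. Apart from the term $\min_ic_i(t)$ at its closing step, the epoch costs at most

$$(1+\varepsilon)\Big(\min_iL_i'+\frac{\ln b}{\eta}\Big)+2\Delta\le(1+\varepsilon)\min_iL_i'+\Gamma. \tag{A.1}$$

Fix $i$. A closed epoch $J$ has $c_i(J)\ge\Lambda=\Gamma/\varepsilon$, so (A.1) gives $c(J)\le(1+2\varepsilon)c_i(J)$. Since $\min_iL_i'<\Lambda$, the right side of (A.1) is at most $3\Lambda$. Hence any part $J$ of an epoch has $c(J)\le c_i(J)+3\Lambda$. An interval consists of closed epochs and at most two parts of epochs, and $6\Lambda=12\Delta(1+\ln b)/\varepsilon^2$. Q.E.D.

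## Appendix B

This appendix proves Proposition 9. Replace each given pivot by a *sweep* of $N$ pivots through the slots $1,\dots,N$. In a sweep, the slot of the given pivot receives a new copy of the entering column, and every other slot receives a new copy of its present column. Number the initial columns and then the copies in order of entry, and call them $g_1,\dots,g_{N+NT}$. Pivot $t$ of the new sequence starts from the basis $\{t,\dots,t+N-1\}$ and replaces $t$ by $t+N$. Its tableau entry $\alpha_{t,t+N}$ is nonzero. We choose the sign of $g_{t+N}$ to make this entry negative.

Add a variable $x_0$, which will always be basic, and the side constraint

$$x_0=\sum_j\theta_jx_j .$$

Let $y_t$ solve $y_t^{\mathsf T}g_j=\theta_j$ for $j=t,\dots,t+N-1$. Before pivot $t$, row 0 of the tableau has entries $\alpha_{0j}=\theta_j-y_t^{\mathsf T}g_j$, and the other rows are unaffected by the new constraint.

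Let $Q\ge1$ be an upper bound on the absolute ratio of any two nonzero $N\times N$ minors of the given system, and put $\sigma=1/(Q^2+2)$. Define recursively

$$\theta_1=\dots=\theta_N=0,\qquad \theta_{t+N}=y_t^{\mathsf T}g_{t+N}+\sigma^t .$$

Then $\alpha_{0,t+N}=\sigma^t>0$ before pivot $t$. Also $y_{t+1}=y_t+\sigma^tv_t$, where $v_t$ is determined by

$$v_t^{\mathsf T}g_{t+N}=1,\qquad v_t^{\mathsf T}g_j=0\quad(t<j<t+N).$$

Since $g_{t+N}=-\sum_h\alpha_{h,t+N}\,g_h$, with $h$ ranging over $t,\dots,t+N-1$, we have $v_t^{\mathsf T}g_t=-1/\alpha_{t,t+N}>0$. By Cramer's rule, $v_t^{\mathsf T}g_t\ge1/Q$ and $|v_t^{\mathsf T}g_j|\le Q$ for all $j$. So for $1\le j<t\le NT+1$,

$$\theta_j-y_t^{\mathsf T}g_j=-\sum_{u=j}^{t-1}\sigma^uv_u^{\mathsf T}g_j\le-\sigma^j\Big(\frac1Q-\frac{Q\sigma}{1-\sigma}\Big)<0. \tag{B.1}$$

Paint all indexes black. Let 0 be the lever index, with the lowest priority, and among the others give smaller indexes higher priority. Before pivot $t$, (B.1) shows that no index $j<t$ can enter. So $t+N$ enters. The index $t$ has the highest priority in the basis and $\alpha_{t,t+N}<0$, so $t$ leaves. After pivot $NT$ all entries of row 0 are negative by (B.1), and the algorithm stops.

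The slot of index 0 belongs to no feasible state, since its column in the lower tier is zero. The sets of feasible states along the run are therefore $K_0,\dots,K_T$, in order, with repetitions. A schedule for the given sequence extends to the run at the same cost. Conversely, reading a schedule for the run at the end of each sweep gives a schedule for the given sequence at no greater cost. This proves (a).

Each column and coefficient was defined from the given system and the pivots up to its sweep, which proves (b). For integer data, Hadamard's inequality gives a value of $Q$ of polynomial length. The vectors $v_t$, and hence $y_t=\sum_{u<t}\sigma^uv_u$ and the $\theta_j$, then have polynomial length. This proves (c). Q.E.D.
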